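# ADAPTIVE ESTIMATORS OF LOCATION VECTORS WHICH ARE NEVER WORSE THAN THE SAMPLE MEAN UNDER SYMMETRIC UNIMODAL ERRORS

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent copies of $\theta+Z$ in $R^p$. The law $F$ of $Z$ is unknown, has finite variance, and has symmetric unimodal one-dimensional projections. The loss is a known quadratic loss, and radii $r_n\ge 1$ are given. Consider estimators which (i) have risk at most that of the sample mean for every $n$, $\theta$ and $F$, and (ii) asymptotically attain the information bound, uniformly on $|\theta|\le r_n$, at every such $F$ with finite Fisher information. It is shown that these exist if and only if $p\ge3$ and $\log r_n=o(n)$. When $F$ also has a moment of order greater than two, they can achieve near the origin the further gain of any prescribed normal theory minimax estimator which depends continuously on the covariance matrix.

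**1. Introduction.** In two consecutive papers, Stein pointed out two different defects of the sample mean $\bar X$. Stein (1956b) showed that it is inadmissible for a normal mean when $p\ge3$. Stein (1956a) argued that a center of symmetry should be estimable, in large samples, as accurately without knowledge of the density as with it.

The first observation led to exact risk comparisons. Brown (1966) proved inadmissibility for general location families. Berger (1975) found explicit minimax estimators, under arbitrary quadratic loss, for a wide class of known elliptical densities. For $n$ observations he proposed applying them to an invariant estimator such as Pitman's. This corrects both defects, but requires the density. Cellier and Fourdrinier (1995) and Fourdrinier, Strawderman and Wells (2003) dispense with knowledge of the density when the sample as a whole is spherical or elliptical, which for independent observations forces normality. See Brandwein and Strawderman (2012) for a survey, and Xu (1997) and Fathi, Goldstein, Reinert and Saumard (2022) for other classes of errors. Shrinkage of this kind leaves the leading term of the risk unchanged as $n\to\infty$ at a fixed $\theta\ne0$.

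The second observation led to the adaptive estimators of Beran (1974), Stone (1975) and Bickel (1982). These do reduce the leading term, to the information bound, and efficient estimators can in turn be shrunk (Hansen (2016)). But the guarantees are asymptotic, and at a given $n$ the estimator may be worse than $\bar X$. Anscombe (1960) likened such a loss at the normal law to an insurance premium.

This paper shows that in three or more dimensions no premium need be paid. Let $\mathcal F$ be the class of laws on $R^p$ for which $E|Z|^2<\infty$ and every $a^tZ$ is symmetric and unimodal about zero. For $p\ge 3$ it contains every finite variance density $f(z^t\Sigma^{-1}z)$, with no condition on $f$, because a coordinate of a uniform point on the sphere is unimodal. It also contains all even log-concave densities, and is closed under linear maps and finite mixtures. Let $\mathcal F_0$ consist of the members with a weakly differentiable density and a finite Fisher information matrix $\mathcal I=\mathcal I(F)$.

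Write $R$ for the risk under squared error loss. For $p\ge3$ and $\log r_n=o(n)$, Section 3 constructs a single sequence of estimators satisfying

$$R(\delta_n,\theta,F)\le R(\bar X,\theta,F)\qquad\text{for all } n,\ \theta\in R^p,\ F\in\mathcal F, \tag{1.1}$$

$$\limsup_{n\to\infty}\ \sup_{|\theta|\le r_n} nR(\delta_n,\theta,F)\le \operatorname{tr}\mathcal I(F)^{-1}\qquad\text{for all }F\in\mathcal F_0. \tag{1.2}$$

Thus $\delta_n$ is exactly minimax at every normal law, and is asymptotically as good on these balls as the Pitman estimator for the true density. If $F\in\mathcal F_0$ has a moment of order greater than two, $\delta_n$ also achieves near the origin the gain from applying Berger's estimator to an efficient estimator. Any normal theory minimax rule, continuous in the covariance matrix, may be used in place of Berger's. Section 4 shows that (1.1) and (1.2) together force $p\ge3$ and $\log r_n=o(n)$.

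The proof uses one of Stein's effects to pay for the other. At a fixed $\theta\neq0$, shrinkage gains a fraction of the risk of order $1/(n|\theta|^2)$. We show that a suitably gradual passage from $\bar X$ to an adaptive estimator costs only an exponentially small amount.

Several ingredients are borrowed. Conditioning on the errors up to sign follows Eaton and Efron (1970). The estimator in Lemma 2 is modeled on the normal theory estimator of Berger, Bock, Brown, Casella and Gleser (1977). Adaptation through odd moment conditions is due to Newey (1988), and trigonometric moments were used by Feuerverger and McDunnough (1981). Seeking gains subject to a bound on the risk goes back to Hodges and Lehmann (1952).

**2. Preliminaries.** Only the loss $|\delta-\theta|^2$ will be treated. A loss $(\delta-\theta)^tQ(\delta-\theta)$ with $Q$ positive definite reduces to this on multiplying the data by $Q^{1/2}$. The bound in (1.2) then becomes $\operatorname{tr}Q\mathcal I^{-1}$.

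Let $\Sigma$ be the covariance matrix of $F$. Write $\lambda(M)$ for the least eigenvalue of $M$, and $|x|_M^2=x^tM^{-1}x$. Inequalities between symmetric matrices refer to the usual ordering. Put $\langle t\rangle=\min(1,\max(t,0))$.

By symmetry we may write $Z_i=X_i-\theta=\sigma_iz_i$, where the $z_i$ are independent with law $F$ and the $\sigma_i$ are independent fair signs. Conditioning on $z=(z_1,\dots,z_n)$ is denoted by $E_z$ and $P_z$. Define

$$h=n^{1/2}\theta,\qquad Y=n^{1/2}\bar Z,\qquad V=\frac1n\sum z_iz_i^t,\qquad S=\frac1n\sum(X_i-\bar X)(X_i-\bar X)^t=V-\frac{YY^t}{n}.$$

For an estimator $\delta=\bar X+n^{-1/2}H$,

$$n[R(\delta,\theta,F)-R(\bar X,\theta,F)]=E\,\ell(H),\qquad \ell(H)=2Y^tH+|H|^2 .$$

The function $\ell$ is convex and $\ell(0)=0$. All gains and costs will be measured against

$$G=G(V)=\frac{\lambda(V)}{1+|h|_V^2},$$

with $G=0$ if $V$ is singular. Note that $G$ is nondecreasing in $V$, that $G(tV)\le t^2G(V)$ for $t\ge1$, and that $EG\le\operatorname{tr}\Sigma$.

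For nonsingular $V$ put $U=|Y|_V^2$. Then $U\le n$, and $S$ is nonsingular exactly when $U<n$. In that case, with $T=|Y|_S^2$,

$$T=\frac{nU}{n-U},\qquad \frac{V}{1+T/n}\le S\le V,\qquad S^{-1}Y=(1+T/n)V^{-1}Y. \tag{2.1}$$

We use the standard inequality

$$E\exp\Big(\frac{1}{4K}\Big|n^{-1/2}\sum\sigma_ia_i\Big|^2\Big)\le2\qquad\text{if}\quad \frac1n\sum|a_i|^2\le K, \tag{2.2}$$

which follows by comparing the signs with standard normal variables. In particular, $U$ has bounded conditional moments of each order, and $P_z(U>n/2)\le2e^{-n/8p}$.

Let $\mathcal B$ be the event that $S$ is nonsingular and $U>n/2$. On this event $T>n$, and $T$ can be arbitrarily large. The next lemma controls it, and is the only place where unimodality is used. In Lemmas 1 and 2, constants depend only on $p$.

LEMMA 1. *There are $C,c>0$ such that $E[GT^2;\mathcal B]\le Ce^{-cn}EG$ for all $n\ge p+5$, all $\theta$ and all $F\in\mathcal F$.*

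PROOF. We first show that, for $0<t\le\frac12$,

$$E[G;\ (p+1)(n-U)\le t^2]\le\binom np(np)^2\,t^{n-p}\,EG. \tag{2.3}$$

Suppose $V$ is nonsingular. Choose a set $M$ of $p$ indices maximizing $|\det(Z_j)_{j\in M}|$. By Cramer's rule, $Z_i=\sum_{j\in M}c_{ij}Z_j$ with $|c_{ij}|\le1$. Hence $V_M=n^{-1}\sum_{j\in M}Z_jZ_j^t$ satisfies $V\le npV_M$, and $G\le(np)^2G(V_M)$.

By least squares, $n-U=\min_a\sum(1-a^tZ_i)^2$. Let $e_i$ be the residuals at the minimum, and let $a_M$ solve $a_M^tZ_j=1$ for $j\in M$. For $i\notin M$,

$$|1-a_M^tZ_i|=\Big|e_i-\sum_{j\in M}c_{ij}e_j\Big|\le[(p+1)(n-U)]^{1/2}.$$

A symmetric unimodal law has a nonincreasing density on $(0,\infty)$, with mass at most $\frac12$ there. It therefore gives $[1-t,1+t]$ probability at most $t$. So, for each fixed $M$ and given linearly independent $(Z_j)_{j\in M}$, the probability that $|1-a_M^tZ_i|\le t$ for all $i\notin M$ is at most $t^{n-p}$. Summing over $M$ and using $G(V_M)\le G$ proves (2.3).

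Where $4^{-j-1}<(p+1)(n-U)\le4^{-j}$, (2.1) gives $T^2\le Cn^416^j$. By (2.3), these sets, for $j\ge1$, contribute at most

$$Cn^{p+6}\sum_{j\ge1}2^{-j(n-p-4)}EG\le Cn^{p+6}2^{-n}EG.$$

On the rest of $\mathcal B$ we have $T^2\le Cn^4$. Since $G$ is a function of $z$, that part contributes at most $Cn^4e^{-n/8p}EG$. □

The following lemma supplies the gain which will be spent in Section 3.

LEMMA 2. *Assume $p\ge3$. With $x=n^{1/2}\bar X$, put*

$$H_0=-\frac{\lambda(S)\,S^{-1}x}{2(b+|x|_S^2)},$$

*and put $H_0=0$ if $S$ is singular. There are $b\ge1$, $0<c_0\le1$ and $n_0$ such that $E\,\ell(H_0)\le-c_0EG$ for all $n\ge n_0$, all $\theta$ and all $F\in\mathcal F$.*

PROOF. Take $n\ge b$, and suppose $S$ is nonsingular. Since $|H_0|^2\le\frac14\lambda(S)/(b+|x|_S^2)$, the variable $\ell(H_0)$ is integrable, and

$$-\ell(H_0)\ge\lambda(S)\frac{Y^tS^{-1}x-\frac14}{b+|x|_S^2}.$$

Here $x=h+Y$. Reversing all the signs changes $Y$ to $-Y$ and leaves $S$ fixed. Put $m=|h|_S^2$, $t=Y^tS^{-1}h$ and $K=b+m+T$. The average of the right side over this reversal is

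$$\Psi=\lambda(S)\frac{(T-\frac14)K-2t^2}{K^2-4t^2}=G_b\,\omega\Big(T-\frac14-\frac{2t^2}{K}\Big),$$

where $G_b=\lambda(V)/(b+|h|_V^2)$ lies between $G/b$ and $G$, and

$$\omega=\frac{\lambda(S)}{\lambda(V)}\cdot\frac{b+|h|_V^2}{K}\cdot\frac1{1-4t^2/K^2}.$$

By (2.1), the first two factors of $\omega$ lie in $[(1+T/b)^{-1},1]$. The third lies in $[1,1+T/b]$, because $t^2\le mT$ and $K^2\ge4m(b+T)$. Thus $|\omega-1|\le2T/b$. Also $|T-\frac14-2t^2/K|\le T+1$. In particular, $|\Psi|\le CGT^2$ on $\mathcal B$.

Let $U_1=(Y^tV^{-1}h)^2/|h|_V^2\le U$, with $U_1=0$ if $h=0$. By (2.1), $t^2/K\le(1+T/n)^2U_1$. When $U\le n/2$ we have $U\le T\le2U$, and so

$$\Psi\ge G_b\big[U-\tfrac14-2U_1-C(1+U)^3/b\big].$$

Now $E_zU=p\ge3$ and $E_zU_1\le1$. By (2.2) and Lemma 1,

$$-E\,\ell(H_0)\ge\big(\tfrac34-C/b-o(1)\big)EG_b-o(1)EG,$$

uniformly in $\theta$ and $F$. Choose $b$ with $C/b\le\frac14$, and take $c_0=1/(4b)$. □

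We turn to the normal problem. For $N\sim\mathcal N(0,J)$ and a function $g(x,J)$ with values in $R^p$, put

$$\Delta(g;h,J)=E\big[2N^tg(h+N,J)+|g(h+N,J)|^2\big].$$

The estimator $x+g(x,J)$ of the mean of $\mathcal N(h,J)$ has risk $\operatorname{tr}J+\Delta(g;h,J)$. Call $g$ a *minimax family* if $\Delta(g;h,J)\le0$ for all $h$ and all positive definite $J$, and $J\mapsto g(\cdot,J)$ is continuous into $L^2_{\rm loc}(R^p)$. Examples are $g=0$ and, for $p\ge3$, Berger's rule

$$g(x,J)=-\frac{(p-2)J^{-1}x}{|J^{-1}x|^2},\qquad \Delta(g;h,J)=-(p-2)^2E|J^{-1}(h+N)|^{-2}. \tag{2.4}$$

Any minimax family can be given compact support, at a cost small enough for Lemma 2 to cover.

LEMMA 3. *Let $g$ be a minimax family, and let $\varepsilon_k>0$ for $k\ge3$. There are continuous functions $g_k$, with compact support in $R^p\times\{J>0\}$, such that*

$$\Delta(g_k;h,J)\le\frac{\varepsilon_k}{1+|h|^2}\qquad\text{for all }h,\ J, \tag{2.5}$$

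*and $\Delta(g_k;h,J')\to\Delta(g;h,J)$ as $k\to\infty$ and $J'\to J>0$.*

PROOF. Minimaxity gives $E|g(h+N,J)|^2\le4\operatorname{tr}J$ for all $h$. Hence the integrals of $|g(\cdot,J)|^2$ over unit balls are uniformly bounded as $J$ ranges over a compact set of positive definite matrices.

Let $\gamma$ be the convolution of $g$, in $x$, with a smooth probability density supported in $|x|\le1/k$. By translation invariance and convexity, $\Delta(\gamma;h,J)\le0$. The function $\gamma$ is jointly continuous. Restrict $J$ to $\mathcal K_{k+1}$, where $\mathcal K_k=\{k^{-1}I\le J\le kI\}$. Then $|\gamma|\le M$ for some constant $M$.

Let $\phi(x)=\langle1-\tau\log(1+|x|)\rangle$, $\phi_0=\phi(h)$ and $d=\phi(h+N)-\phi_0$. Then

$$|d|\le\frac{\tau|N|(1+|N|)}{1+|h|}.$$

Put $a=1-1/k$. Subtracting the nonpositive quantity $a\phi_0^2\Delta(\gamma;h,J)$ gives

$$\Delta(a\phi^2\gamma;h,J)\le aE\big[2(\phi^2-\phi_0^2)N^t\gamma+(a\phi^4-\phi_0^2)|\gamma|^2\big],$$

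with $\phi$ and $\gamma$ evaluated at $h+N$. Since $a\phi^4-\phi_0^2\le a(\phi^2-\phi_0^2)-\phi_0^2/k$, the integrand is at most

$$(2\phi_0|d|+d^2)\,|\gamma|\,(2|N|+M)-\phi_0^2|\gamma|^2/k\ \le\ (k+1)\,d^2(2|N|+M)^2 .$$

Its expectation is at most $\varepsilon_k/(1+|h|^2)$ for a small enough $\tau\in(0,1/k]$.

Let $g_k$ be $a\phi^2\gamma$ times a continuous function of $J$, with values in $[0,1]$, which equals one on $\mathcal K_k$ and vanishes off $\mathcal K_{k+1}$. Convexity gives (2.5). As $k\to\infty$ and $J'\to J$, we have $g_k(\cdot,J')\to g(\cdot,J)$ in $L^2_{\rm loc}$, and the uniform bound on unit balls persists. The decay of the normal density then gives the convergence of $\Delta$. □

We set $g_k(x,J)=0$ for singular $J$.

**3. Adaptive estimators which are never worse than the sample mean.**

THEOREM 1. *Assume $p\ge3$, $r_n\ge1$ and $\log r_n=o(n)$. Let $g$ be a minimax family. There are nonrandomized estimators $\delta_n$ and an integer $n^*$, not depending on $\theta$ or $F$, with the following properties.*

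(i) *Inequality (1.1) holds. It is strict for every $\theta$ if $n\ge n^*$ and $\Sigma$ is nonsingular.*

(ii) *The bound (1.2) holds.*

(iii) *If $F\in\mathcal F_0$ has a finite moment of some order greater than two, then for every $h\in R^p$,*

$$\limsup_{n\to\infty}nR(\delta_n,n^{-1/2}h,F)\le\operatorname{tr}\mathcal I^{-1}+\Delta(g;h,\mathcal I^{-1}).$$

COMMENT. The bound in (ii) cannot be lowered, by the local asymptotic minimax theorem (van der Vaart (1998), Chapter 8). Part (i) requires no density, no higher moments and no bound on $\Sigma$ or $\theta$. Its proof applies without change to independent errors having different laws in $\mathcal F$.

We construct an estimator for each fixed integer $k\ge3$, and at the end let $k$ grow slowly with $n$. Take $g_k$ from Lemma 3, with

$$\varepsilon_k=c_0/(4k^3).$$

Let $\xi_1,\xi_2,\dots$ be dense in $R^p$, with $|\xi_j|\le j$, and put $s(y)=(\sin\xi_1^ty,\dots,\sin\xi_k^ty)^t$. For a law $P$ with finite second moment define

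$$D_P=\int\nabla s\,dP,\qquad u_P(y)=s(y)-D_Py,\qquad \Omega_P=\int u_Pu_P^t\,dP+k^{-1}I,$$

$$B_P=\Big(\int y\,u_P^t\,dP\Big)\Omega_P^{-1},\qquad J_P=\int yy^t\,dP-B_P\Omega_PB_P^t,\qquad\Gamma_P=\operatorname{tr}B_P\Omega_PB_P^t .$$

Here $\nabla s$ is the $k\times p$ Jacobian matrix. Completing the square shows that

$$a^tJ_Pa=\min_{c\in R^k}\Big\{\int(a^ty-c^tu_P(y))^2\,dP+|c|^2/k\Big\}. \tag{3.1}$$

A hat will mean that $P$ is the empirical law of the residuals $X_i-\bar X$. The absence of both hat and subscript will mean that $P$ is the empirical law of the $z_i$. Thus $\hat B,\hat J,\hat\Gamma$ are statistics, while $B,J,\Gamma$ are functions of $z$. Note that $\operatorname{tr}J=\operatorname{tr}V-\Gamma$.

Let $\eta\sim\mathcal N(0,k^{-1}I)$ in $R^k$ be independent of everything else. It is included in the expectations $E$ and $E_z$, and will be averaged out of the final estimator. Put

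$$\hat A=\hat B\Big(n^{-1/2}\sum s(X_i-\bar X)+\eta\Big),\qquad A=B\Big(n^{-1/2}\sum\sigma_iu(z_i)+\eta\Big).$$

Since $E_zYA^t=E_zAA^t=B\Omega B^t$,

$$E_z(Y-A)A^t=0,\qquad E_z(Y-A)(Y-A)^t=J,\qquad E_z\ell(-A)=-\Gamma. \tag{3.2}$$

So $\bar X-n^{-1/2}\hat A$ is the adaptive candidate, and $\hat\Gamma$ estimates its advantage over $\bar X$.

It remains to decide how much of this correction to apply. Let $\mathcal E$ be the event $k^{-1}I\le S\le kI$, and let $\rho=nr_n$. Define

$$q(M)=\Big\langle\frac{k\lambda(M)}2-1\Big\rangle\Big\langle2-\frac{2\lambda_{\max}(M)}k\Big\rangle,\qquad w(x)=\frac{\rho^2}{\rho^2+|x|^2}.$$

Thus $q(M)=1$ if $4k^{-1}I\le M\le\frac12kI$, and $q(M)=0$ unless $2k^{-1}I\le M\le kI$. For a small $\beta>0$, to be chosen, put

$$\hat\zeta=q(S)\langle k\hat\Gamma-1\rangle,\qquad \hat\chi=1_{\mathcal E}\,w(\bar X)\,e^{-\beta n(1-\hat\zeta)},\qquad\hat\kappa=q(S)\Big\langle2-\frac{\log n}{n^{1/2}}\max_i|X_i-\bar X|\Big\rangle .$$

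Their counterparts given $z$ are

$$\zeta=q(V)\langle k\Gamma-1\rangle,\qquad \chi=w(\theta)\,e^{-\beta n(1-\zeta)},\qquad\kappa=q(V)\Big\langle2-\frac{\log n}{n^{1/2}}\max_i|z_i|\Big\rangle .$$

All six quantities lie in $[0,1]$. Finally, set

$$H_1=-\hat\chi\hat A,\qquad H_2=\hat\kappa\,g_k(n^{1/2}\bar X-\hat A,\hat J),$$

$$\delta_{n,k}=\bar X+n^{-1/2}\big[k^{-1}H_0+(1-k^{-1})E_\eta(H_1+H_2)\big], \tag{3.3}$$

where $E_\eta$ averages over $\eta$ alone. Both $H_1$ and $H_2$ vanish off $\mathcal E$.

Call $z$ *regular* if $k^{-1}I\le V\le2kI$. While $k$ is fixed, constants may depend on $p$, $k$ and $g_k$, but not on $n$, $\theta$, $F$, $z$ or $\beta$. The terms $o(1)$ and the phrase "for large $n$" are uniform in $\theta$, $F$ and regular $z$.

The exponential weight $\hat\chi$ is usable because $\hat\zeta$ fluctuates about $\zeta$ on the scale $n^{-1}$, rather than $n^{-1/2}$. This is the main point of the next lemma.

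LEMMA 4. *For regular $z$ there is a random variable $\Xi\ge1$, with $E_ze^{c\Xi}\le C$, such that $|Y|^2+|A|^2\le C\Xi$ and*

$$|\hat\zeta-\zeta|+|\hat J-J|\le C\Xi/n,\qquad|\hat A-A|+|\hat\kappa-\kappa|\le C\Xi^2n^{-1/2}. \tag{3.4}$$

*If $\beta$ is small enough, then for large $n$ and regular $z$,*

$$E_z\ell(H_1)\le\begin{cases}-\chi\,(\Gamma-k^{-1})\le0&\text{if }\zeta>0,\\[2pt] Cw(\theta)e^{-\beta n}&\text{if }\zeta=0.\end{cases} \tag{3.5}$$

PROOF. Let $\varphi$ range over the entries of $\nabla s$, $ss^t$, $ys^t$ and $yy^t$. Each $\varphi$ is even, and its first two derivatives are bounded by $C(1+|y|)$. Since $\Omega_P\ge k^{-1}I$, the quantities $B_P,J_P,\Gamma_P$ are bounded Lipschitz functions of the integrals $\int\varphi\,dP$, over all laws with $\int yy^t\,dP\le2kI$. Define

$$\Xi=1+|\eta|^2+|Y|^2+\Big|n^{-1/2}\sum\sigma_iu(z_i)\Big|^2+\sum_\varphi\Big|n^{-1/2}\sum_i\sigma_i\nabla\varphi(z_i)\Big|^2 .$$

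The exponential moment follows from (2.2) and Hölder's inequality.

We have $|\bar Z|^2\le\operatorname{tr}V\le C$. As $\varphi$ is even and $\nabla\varphi$ is odd, Taylor's theorem gives

$$\frac1n\sum\varphi(Z_i-\bar Z)-\frac1n\sum\varphi(z_i)=-\bar Z^t\,\frac1n\sum\sigma_i\nabla\varphi(z_i)+O(|\bar Z|^2)=O(\Xi/n).$$

So $S-V$, $\hat B-B$, $\hat J-J$ and $\hat\Gamma-\Gamma$ are all $O(\Xi/n)$. In the same way,

$$n^{-1/2}\sum s(Z_i-\bar Z)=n^{-1/2}\sum\sigma_iu(z_i)+O(\Xi n^{-1/2}).$$

The maxima in $\hat\kappa$ and $\kappa$ differ by at most $n^{-1/2}|Y|$. These facts prove (3.4).

Write $\hat\chi=1_{\mathcal E}\,\chi e^\Lambda$, where $\Lambda=\log[w(\bar X)/w(\theta)]+\beta n(\hat\zeta-\zeta)$. Since $|\nabla\log w|\le1/\rho\le1/n$, we have $|\Lambda|\le C(\beta+n^{-1})\Xi$. For small $\beta$ and large $n$, therefore,

$$\big(E_z|e^\Lambda-1|^4\big)^{1/4}\le C(\beta+n^{-1}). \tag{3.6}$$

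By convexity,

$$E_z\ell(H_1)\le\chi\,E_z\big[1_{\mathcal E}\,e^\Lambda\,\ell(-\hat A)\big].$$

The last expectation is bounded, which settles the case $\zeta=0$.

If $\zeta>0$, then $\Gamma>k^{-1}$ and $2k^{-1}I\le V\le kI$. By (2.1), $\mathcal E$ then contains $\{U\le n/2\}$, so $P_z(\mathcal E^c)\le2e^{-n/8p}$. By (3.2), (3.4) and (3.6), the expectation is at most $-\Gamma+C(\beta+n^{-1/2})$. This is at most $-\Gamma+k^{-1}$ for small $\beta$ and large $n$. □

LEMMA 5. *If $\beta$ is small enough, then for large $n$ and regular $z$,*

$$E_z\ell(H_1+H_2)\le E_z\ell(H_1)+\Delta(\kappa g_k;h,J)+\frac{\varepsilon_k}{1+|h|^2}.$$

PROOF. Since $H_2$ vanishes off $\mathcal E$,

$$\ell(H_1+H_2)-\ell(H_1)=W+2\chi(1-e^\Lambda)\hat A^tH_2,$$

where

$$W=2(Y-\hat A)^tH_2+|H_2|^2+2(1-\chi)\hat A^tH_2 .$$

The vector $H_2$ is bounded, and vanishes unless $|Y-\hat A|\ge|h|-C$. By Lemma 4, $Y$ and $\hat A$ have bounded conditional moments of each order. Markov's inequality gives $E_z|H_2|^2\le C(1+|h|)^{-6}$. By (3.6), the term containing $\Lambda$ has expectation at most $C(\beta+n^{-1})(1+|h|)^{-3}$. It thus suffices to prove that

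$$(1+|h|^2)\,\big|E_zW-\Delta(\kappa g_k;h,J)\big|\to0 \tag{3.7}$$

uniformly in $h$ and regular $z$.

Both $E_zW$ and $\Delta(\kappa g_k;h,J)$ are $O((1+|h|)^{-3})$, so only bounded $h$ need be considered. By compactness it is enough to prove (3.7) along sequences on which $n\to\infty$ and $h,V,J,\kappa,\chi$ converge.

If $\kappa\to0$, both terms tend to zero by (3.4). Otherwise $n^{-1/2}\max|z_i|\le2/\log n$ eventually. Since $|u(y)|\le C(1+|y|)$, Lindeberg's theorem applies to $(Y-A,A)$. By (3.2) and (3.4), $(Y-\hat A,\hat A)$ converges in law to a pair of independent centered normal vectors, the first with covariance $\lim J$. Also $\hat J-J$ and $\hat\kappa-\kappa$ tend to zero in probability.

Now $H_2=\hat\kappa g_k(h+Y-\hat A,\hat J)$, with $g_k$ bounded and continuous, and $W$ is uniformly integrable. The expectation of the first two terms of $W$ therefore has the same limit as $\Delta(\kappa g_k;h,J)$. That of the third tends to zero, by the limiting independence. □

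The last lemma identifies the limit of $J$ when $k$ grows.

LEMMA 6. *Let $F\in\mathcal F_0$, and let $k=k(n)\to\infty$ with $k\le\log n$. Then $\operatorname{tr}J\le\operatorname{tr}\mathcal I^{-1}+o_P(1)$. If $F$ has a finite moment of order greater than two, then $J\to\mathcal I^{-1}$ in probability.*

PROOF. Let $\mathcal O$ be the space of odd functions in $L^2(F)$. The components of the score $\psi=-\nabla f/f$ belong to $\mathcal O$. Integration by parts gives $E\nabla\varphi(Z)=E\varphi(Z)\psi(Z)$ for smooth $\varphi$ with bounded gradient. In particular $EZ\psi(Z)^t=I$, so $\mathcal I$ is nonsingular.

The map $\varphi\mapsto\varphi(y)-(E\varphi\psi)^ty$ is a bounded projection of $\mathcal O$ onto the subspace $\mathcal O_0$ orthogonal to the components of $\psi$. It sends $\sin\xi_j^ty$ to the $j$th component of $u_F$. These sines span a dense subspace of $\mathcal O$, by uniqueness of Fourier transforms. Their images therefore span a dense subspace of $\mathcal O_0$. The squared distance from $a^ty$ to $\mathcal O_0$ is $a^t\mathcal I^{-1}a$. By (3.1), $J_F$ decreases to $\mathcal I^{-1}$ as $k\to\infty$.

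Formula (3.1) also shows that the empirical matrix $J$ is nonincreasing in $k$. For fixed $k$ it tends to $J_F$ by the law of large numbers. This proves the first assertion.

Under the moment condition, the $O(k^2)$ empirical integrals which determine $J$ differ from their expectations by $O_P(n^{-\alpha})$, simultaneously, for some $\alpha>0$. For $yy^t$ this is the Marcinkiewicz–Zygmund law. For the others it follows from Chebyshev's inequality and $k\le\log n$. On laws with second moment at most $2\operatorname{tr}\Sigma$, the Lipschitz constant of $J_P$ in these integrals is bounded by a polynomial in $k$, because $|\xi_j|\le k$ and $\Omega_P^{-1}\le kI$. Hence $J-J_F\to0$ in probability. □

PROOF OF THEOREM 1. Fix $k$, and choose $\beta$ so that Lemmas 4 and 5 apply. Write $H=H_1+H_2$. We use the elementary bounds

$$w(\theta)\le\frac{n\rho^2}{1+|h|^2},\qquad\qquad\frac1{1+|h|^2}\le k^2G\quad\text{if }V\ge k^{-1}I. \tag{3.8}$$

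The assumption on $r_n$ gives $n\rho^2e^{-cn}\to0$ for every $c>0$.

Suppose first that $z$ is regular. By (3.5) and (3.8), $E_z\ell(H_1)\le\varepsilon_k/(1+|h|^2)$ for large $n$. By convexity, the bound (2.5) also holds for $\kappa g_k$. Lemma 5 then gives

$$E_z\ell(H)\le\frac{3\varepsilon_k}{1+|h|^2}\le\frac{3c_0}{4k}\,G. \tag{3.9}$$

Suppose next that $z$ is not regular. On $\mathcal E\setminus\mathcal B$ we would have $S\le V\le2S$, making $z$ regular. So $H$ vanishes off $\mathcal E\cap\mathcal B$. On that event,

$$V\ge k^{-1}I,\qquad T>n,\qquad|Y|^2\le kT,\qquad|\hat A|\le C(n^{1/2}+|\eta|).$$

Moreover $w(\bar X)\le2w(\theta)(1+|\bar Z|^2)\le C\rho^2TG$, by (3.8). If $H_2\ne0$, then $1+|h|^2\le CT(1+|\eta|)^2$, whence $|H_2|\le CT(1+|\eta|)^2G$. It follows that

$$|H|\le C\rho^2(1+|\eta|)^2\,T^{3/2}G,\qquad|2Y+H|\le C(1+|\eta|)\,T^{1/2}.$$

Since $\ell(H)=H^t(2Y+H)$, Lemma 1 gives

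$$E[\,|\ell(H)|;\ z\text{ not regular}]\le C\rho^2e^{-cn}EG=o(1)EG.$$

Together with (3.9), this shows that for large $n$, and every event $\mathcal A$ determined by $z$,

$$E[\ell(H);\mathcal A]\le(c_0/k)\,EG. \tag{3.10}$$

Apply convexity to (3.3), and use Lemma 2 and (3.10). For large $n$,

$$n[R(\delta_{n,k},\theta,F)-R(\bar X,\theta,F)]\le-\frac{c_0}kEG+\Big(1-\frac1k\Big)\frac{c_0}kEG=-\frac{c_0}{k^2}EG. \tag{3.11}$$

We next obtain a better bound for $|\theta|\le r_n$. Suppose $q(V)=1$, so that $z$ is regular. If $\Gamma\ge2/k$, then $\zeta=1$ and $\chi=w(\theta)\ge1-n^{-2}$, and the first case of (3.5) applies. If $\Gamma<2/k$, use $E_z\ell(H_1)\le\varepsilon_k$. As $\Gamma\le pk$, in either case $E_z\ell(H_1)\le-\Gamma+3/k$ for large $n$. By Lemma 5,

$$E_z|Y+H|^2\le\operatorname{tr}J+\Delta(\kappa g_k;h,J)+4/k.$$

On the event $q(V)<1$ use (3.10). Since $E|Y+H_0|^2\le\operatorname{tr}\Sigma$ and $EG\le\operatorname{tr}\Sigma$, convexity gives, for $|\theta|\le r_n$ and large $n$,

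$$
\begin{aligned}
nR(\delta_{n,k},\theta,F)\le{}&E\big[\operatorname{tr}J+\Delta(\kappa g_k;h,J);\ q(V)=1\big]\\
&+E[\operatorname{tr}V;\ q(V)<1]+\frac{4+2\operatorname{tr}\Sigma}{k}.
\end{aligned}
\tag{3.12}
$$

Choose $n_k\ge p$, independent of $\theta$ and $F$, so that (3.11) and (3.12) hold for $n\ge n_k$. Let $k(n)$ be the largest $k$ with $3\le k\le\log n$ and $n_k\le n$. Such a $k$ exists for all $n$ from some $n^*$ on, and $k(n)\to\infty$. Put $\delta_n=\delta_{n,k(n)}$ for $n\ge n^*$, and $\delta_n=\bar X$ otherwise.

Part (i) follows from (3.11). For strictness, note that if $\Sigma$ is nonsingular then so is $V$ with positive probability, and thus $EG>0$.

Now let $F\in\mathcal F_0$. Then $V\to\Sigma>0$ in $L^1$. Hence $P(q(V)=1)\to1$, the variables $\operatorname{tr}V$ are uniformly integrable, and the second line of (3.12) tends to zero. The integrand in the first line satisfies

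$$0\le\operatorname{tr}J+\Delta(\kappa g_k;h,J)\le\operatorname{tr}J+\varepsilon_k\le\operatorname{tr}V+1 .$$

Neither $J$ nor $V$ involves $\theta$, so the first assertion of Lemma 6 proves (ii).

Under the moment condition in (iii), $n^{-1/2}\log n\,\max|z_i|\to0$ in probability, so $P(\kappa=1)\to1$. By Lemmas 3 and 6, for fixed $h$ the integrand tends in probability to $\operatorname{tr}\mathcal I^{-1}+\Delta(g;h,\mathcal I^{-1})$. Uniform integrability proves (iii). □

In the following examples $g$ is the rule (2.4). The same sequence $\delta_n$ serves for all of them. If $\mathcal I$ is a multiple of the identity, the bound in (iii) at $h=0$ is $(2/p)\operatorname{tr}\mathcal I^{-1}$.

EXAMPLE 1. Let $F$ be the spherical $t$ distribution with $\nu>2$ degrees of freedom. Then $\operatorname{tr}\Sigma=p\nu/(\nu-2)$ and $\operatorname{tr}\mathcal I^{-1}=p(\nu+p+2)/(\nu+p)$. For $p=\nu=3$, the sample mean has $nR=9$. The estimator $\delta_n$ has $nR\le9$ for all $n$ and $\theta$. In the limit its normalized risk is at most $4$ uniformly on $|\theta|\le r_n$, and at most $8/3$ at $\theta=0$.

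EXAMPLE 2. The density proportional to $\exp(-|z|^4)$ has tails too light for Theorem 3 of Berger (1975), by Lemma 5 of that paper. It belongs to $\mathcal F_0$, and all three parts of Theorem 1 apply.

EXAMPLE 3. Let $Z=LZ'$, where $Z'$ has independent standard logistic coordinates and $L$ is an unknown nonsingular matrix. This law is in $\mathcal F_0$ but is not elliptical. Here $\Sigma=(\pi^2/3)LL^t$ and $\mathcal I^{-1}=3LL^t$.

**4. Necessity of the conditions on the dimension and the radii.** The converse uses (1.1) only at the standard normal law $\Phi$. Part (i) below is the classical admissibility result of Stein (1956b). The proof uses his information inequality method; compare also Brown (1971).

THEOREM 2. *Let $r_n\ge1$, and suppose that $R(\delta_n,\theta,\Phi)\le p/n$ for all $n$ and $\theta$.*

(i) *If $p\le2$, then $\delta_n=\bar X$ almost everywhere.*

(ii) *Let $F\in\mathcal F_0$ be nonnormal, with $d=\int\log(dF/d\Phi)\,dF<\infty$. If the inequality in (1.2) holds at $F$, then $\limsup n^{-1}\log r_n\le d/2$.*

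PROOF. Put $\gamma=\delta_n-\bar X$. Under standard normal errors, let $b(\theta)=E_\theta\gamma$ and $v(\theta)=E_\theta|\gamma|^2$. Then $|b|^2\le v\le4p/n$. The function $b$ is smooth, with $\operatorname{div}b=nE_\theta(\bar X-\theta)^t\gamma$. The hypothesis reads

$$(2/n)\operatorname{div}b+v\le0.$$

Multiply by $\phi^2$, where $\phi$ is Lipschitz with compact support, and integrate by parts. This gives $\int\phi^2v\le(4/n)\int|\phi|\,|\nabla\phi|\,v^{1/2}$, and hence

$$\int\phi^2v\,d\theta\le\frac{16}{n^2}\int|\nabla\phi|^2\,d\theta. \tag{4.1}$$

If $p\le2$, take $\phi=\langle1-\log|\theta|/\log L\rangle$ and let $L\to\infty$. The right side tends to zero, so $v(\theta)=0$ for some $\theta$. This proves (i).

For (ii), take $\phi=\langle2-|\theta|/r_n\rangle$. By (4.1) there is a point $\theta_n$ with $|\theta_n|\le r_n$ and $v(\theta_n)\le C/(nr_n)^2$, where $C$ depends only on $p$. Under normal errors at $\theta_n$, the event $|\gamma|>1/n$ has probability at most $C/r_n^2$.

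Suppose that $\log r_n\ge\alpha n$ along a subsequence, with $2\alpha>d$. Choose $d'\in(d,2\alpha)$, and let $L_n=\prod(dF/d\Phi)(X_i-\theta_n)$. Under errors $F$ at $\theta_n$,

$$P(|\gamma|>1/n)\le P(L_n>e^{nd'})+Ce^{nd'}/r_n^2.$$

Both terms tend to zero along the subsequence, the first by the law of large numbers. Thus $n^{1/2}(\delta_n-\theta_n)$ converges in law to $\mathcal N(0,\Sigma)$ along it, and Fatou's lemma gives $\liminf nR(\delta_n,\theta_n,F)\ge\operatorname{tr}\Sigma$ there. But

$$\operatorname{tr}\Sigma-\operatorname{tr}\mathcal I^{-1}=E|Z-\mathcal I^{-1}\psi(Z)|^2>0, \tag{4.2}$$

since only a normal law has a linear score. This contradicts (1.2). □

COROLLARY. *Let $r_n\ge1$. Estimators satisfying both (1.1) and (1.2) exist if and only if $p\ge3$ and $\log r_n=o(n)$.*

PROOF. Sufficiency is Theorem 1. For necessity, consider $F_t=(1-t)\Phi+t\,\mathcal N(0,4I)$ with $0<t<1$. These are nonnormal members of $\mathcal F_0$. If $p\le2$, Theorem 2(i) and (4.2) show that (1.2) fails at $F_t$. By convexity, the divergence $d$ of $F_t$ from $\Phi$ tends to zero with $t$. Theorem 2(ii) therefore gives $\log r_n=o(n)$. □

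For a translation equivariant estimator the function $v$ is constant, and (4.1) forces it to vanish. So in no dimension can an equivariant estimator satisfy (1.1) and improve on $\bar X$ at even one density. The dependence of $\delta_n$ on an origin is unavoidable, although efficiency extends to any subexponential distance from that origin.

Theorem 1 is an existence result as far as sample size is concerned. The integers $n_k$ have not been computed, and those given by the proof would be large. How much of the adaptive gain is compatible with (1.1) at moderate $n$ is not settled here.

REFERENCES

[1] ANSCOMBE, F. J. (1960). Rejection of outliers. *Technometrics* **2** 123–147.

[2] BERAN, R. (1974). Asymptotically efficient adaptive rank estimates in location models. *Ann. Statist.* **2** 63–74.

[3] BERGER, J. (1975). Minimax estimation of location vectors for a wide class of densities. *Ann. Statist.* **3** 1318–1328.

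[4] BERGER, J., BOCK, M. E., BROWN, L. D., CASELLA, G. and GLESER, L. (1977). Minimax estimation of a normal mean vector for arbitrary quadratic loss and unknown covariance matrix. *Ann. Statist.* **5** 763–771.

[5] BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

[6] BRANDWEIN, A. C. and STRAWDERMAN, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. *Statist. Sci.* **27** 11–23.

[7] BROWN, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* **37** 1087–1136.

[8] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

[9] CELLIER, D. and FOURDRINIER, D. (1995). Shrinkage estimators under spherical symmetry for the general linear model. *J. Multivariate Anal.* **52** 338–351.

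[10] EATON, M. L. and EFRON, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* **65** 702–711.

[11] FATHI, M., GOLDSTEIN, L., REINERT, G. and SAUMARD, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* **50** 2737–2766.

[12] FEUERVERGER, A. and MCDUNNOUGH, P. (1981). On the efficiency of empirical characteristic function procedures. *J. Roy. Statist. Soc. Ser. B* **43** 20–27.

[13] FOURDRINIER, D., STRAWDERMAN, W. E. and WELLS, M. T. (2003). Robust shrinkage estimation for elliptically symmetric distributions with unknown covariance matrix. *J. Multivariate Anal.* **85** 24–39.

[14] HANSEN, B. E. (2016). Efficient shrinkage in parametric models. *J. Econometrics* **190** 115–132.

[15] HODGES, J. L. and LEHMANN, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23** 396–407.

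[16] NEWEY, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *J. Econometrics* **38** 301–339.

[17] STEIN, C. (1956a). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 187–195.

[18] STEIN, C. (1956b). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206.

[19] STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

[20] VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press.

[21] XU, J.-L. (1997). Simultaneous estimation of location parameters for sign-invariant distributions. *Ann. Statist.* **25** 2259–2272.
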